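# A projection method accelerated by the Barzilai–Borwein ratio for convex constrained monotone equations, with a matching deterministic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of the two Barzilai–Borwein step lengths has been used as an acceleration parameter for monotone equations $F(x)=0$, $x\in\Phi$. We determine how much acceleration its worst-case version can give. Suppose the long and short step lengths are at least $\tau_1$ and $\tau_2$ for all pairs of points, where $\tau_1\ge\tau_2>0$. Put $\gamma=\tau_1/\tau_2$, and let $\ell=(\tau_1\tau_2)^{-1/2}$ be the resulting Lipschitz constant. If a solution lies within distance $R$ of the starting point, a matrix-free projection method finds a feasible point with residual at most $\varepsilon$ in $O(\ell R/\varepsilon+\gamma^{-1/2}\ell^2R^2/\varepsilon^2)$ evaluations. The method uses these constants and may evaluate $F$ outside $\Phi$. The result follows from a bound in terms of the symmetric and skew-symmetric parts of the Jacobian, which shows a gain whenever either part is much smaller than the other. For small $\varepsilon$ and large dimension, both bounds are optimal among deterministic methods, up to absolute constants. In contrast, the usual hyperplane projection scheme can need order $\ell^2R^2/\varepsilon^2$ iterations for every $\gamma$ and every choice of the Hager–Zhang parameter.

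## 1. Introduction

We consider the system of nonlinear equations
$$F(x)=0,\qquad x\in\Phi, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and $\Phi\subset\mathbb R^n$ is nonempty, closed and convex. The norm is Euclidean, and $P_\Phi$ is the projection onto $\Phi$. An *$\varepsilon$-solution* is a point $x\in\Phi$ with $\|F(x)\|\le\varepsilon$. Throughout, $R$ bounds the distance from the starting point $x_0\in\Phi$ to some solution.

**Definition 1.1.** The map $F$ is monotone if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'\in\mathbb R^n$.

Many derivative-free methods for monotone equations follow Solodov and Svaiter [2] and the constrained version of their scheme in [3]. A line search gives a trial point $z_k=x_k+\alpha_kd_k$ with $\langle F(z_k),x_k-z_k\rangle\ge0$, and then
$$x_{k+1}=P_\Phi\Big[x_k-\zeta\,\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k)\Big],\qquad 0<\zeta<2. \tag{2}$$
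The direction $d_k$ is often taken from a conjugate gradient method, such as that of Hager and Zhang [4]. It is often scaled with the step lengths of Barzilai and Borwein [5],
$$\tau^{BB1}=\frac{\|s\|^2}{\langle y,s\rangle},\qquad \tau^{BB2}=\frac{\langle y,s\rangle}{\|y\|^2},\qquad s=x-x',\quad y=F(x)-F(x').$$
See [6] for a recent example. Halilu et al. [1] call the ratio $\tau^{BB1}/\tau^{BB2}$ an acceleration parameter. They substitute it for the Jacobian in Newton's direction and obtain a new Hager–Zhang parameter. This suggests a question: *does a gap between the two step lengths make problem (1) cheaper to solve, and by how much?*

**Definition 1.2.** (a) For $\tau_1\ge\tau_2>0$, the class $\mathcal B(\tau_1,\tau_2)$ consists of the maps satisfying $\tau_2\|y\|^2\le\langle y,s\rangle\le\|s\|^2/\tau_1$ for all $x,x'$. We write $\gamma=\tau_1/\tau_2$ and $\ell=(\tau_1\tau_2)^{-1/2}$.

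(b) For $\sigma,\omega>0$, the class $\mathcal M(\sigma,\omega)$ consists of the Lipschitz maps whose Jacobian satisfies, almost everywhere,
$$0\preceq\tfrac12(F'+F'^T)\preceq\sigma I,\qquad \|\tfrac12(F'-F'^T)\|\le\omega .$$
We write $L=\sigma+\omega$.

Thus $\gamma$ is the ratio of the lower bounds for the two step lengths. It need not bound their ratio for an individual pair. Maps in $\mathcal B(\tau_1,\tau_2)$ are $\ell$-Lipschitz, so
$$\mathcal B(\tau_1,\tau_2)\subset\mathcal M(\ell/\sqrt\gamma,\ \ell). \tag{3}$$

For an $L$-Lipschitz monotone map, the usual analysis of (2), with $d_k=-F(x_k)$ and $\alpha_k=1/(2L)$, gives $O(L^2R^2/\varepsilon^2)$ evaluations. Yoon and Ryu [7] obtained the optimal order $LR/\varepsilon$ without constraints, and Cai, Oikonomou and Zheng [8] extended it to variational inequalities. This does not settle (1). For $F(a,b)=(-b,a)$ and $\Phi=\{b\ge0\}$, the point $(1,0)$ solves the variational inequality but has residual $1$.

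If $F$ is a gradient, Nesterov's method [9] solves (1) in $O(LR/\varepsilon)$ evaluations. Chen, Lan and Ouyang [10] accelerate variational inequalities whose map is a gradient plus a monotone map, but they evaluate the two terms separately. Related intermediate rates are known for spectral classes of linear maps [11] and for strongly convex–concave saddle problems [12, 13].

The purpose of this article is to show that the number of evaluations needed on $\mathcal M(\sigma,\omega)$ and on $\mathcal B(\tau_1,\tau_2)$ has the order of, respectively,
$$Q=\frac{LR}{\varepsilon}+\frac{\sigma\sqrt{\omega L}\,R^2}{\varepsilon^2}\qquad\text{and}\qquad Q_\gamma=\frac{\ell R}{\varepsilon}+\frac1{\sqrt\gamma}\Big(\frac{\ell R}{\varepsilon}\Big)^2. \tag{4}$$
The upper bounds hold for every $\Phi$ and $n$, with the constants known and evaluations allowed outside $\Phi$. The lower bounds hold for deterministic methods on a half-space, with $\varepsilon$ small and $n$ large.

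The usual bound therefore improves by a factor of order $\omega/\sigma$ for nearly skew-symmetric Jacobians, and $\sqrt{\sigma/\omega}$ for nearly symmetric ones, until it reaches $LR/\varepsilon$. The first gain has no counterpart without constraints, where skew-symmetric affine maps are already the worst case [7].

Our outer iteration is a hybrid proximal extragradient step [14] with averaged values, as in [15]. Accelerated inner loops for such steps appear in [16]. The lower bound uses the resisting oracle of [17] and a geometric solution vector, as in [9]. The ingredients we believe to be new are the auxiliary map (8), the circulation argument that replaces a splitting of $F$, and the worst-case map of Section 4.

Section 2 presents the algorithm, and Section 3 proves its convergence and the upper bounds. Section 4 gives the worst-case problems. Section 5 concludes.

## 2. New choice of the trial points

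The projection onto a closed convex set $C$ satisfies
$$\langle x-P_C[x],\,w-P_C[x]\rangle\le0\qquad(w\in C). \tag{5}$$

**Remark 2.1.** Every $F\in\mathcal M(\sigma,\omega)$ is $L$-Lipschitz and satisfies
$$0\le\langle F(x)-F(x'),x-x'\rangle\le\sigma\|x-x'\|^2. \tag{6}$$
Its circulation around a triangle with vertices $a,b,c$ satisfies
$$\Big|\oint\langle F(x),dx\rangle\Big|\le2\omega\cdot\text{area}\le\omega\|b-a\|\,\|c-b\|. \tag{7}$$
For smooth maps these facts follow from integration along segments and Stokes' theorem. Mollification preserves the class and gives the general case.

Let $x\in\Phi$ be the current iterate and put $\lambda=\min\{\sigma,32\omega\}$. We want to take a step of length $1/\lambda$, which may be much longer than $1/L$. For this we average $F$ over several trial points, generated from an auxiliary map $G$ on a set $C$.

**Case I: $\lambda=\sigma$.** Let $C=\Phi\times\mathbb R^n$, and identify each $\eta\in\Phi$ with $(\eta,0)\in C$. For $p=(\xi,u)$ put $z(p)=\xi+u$, $\delta(p)=0$ and
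$$G(p)=\Big(F(\xi+u)+\sigma(\xi-x),\ \ F(\xi+u)-F(x+u)+F(x)+2\sigma u\Big). \tag{8}$$
The second component will be close to $F(\xi)$, the residual at a feasible point, with an error governed by $\sigma$ alone.

**Case II: $\lambda=32\omega<\sigma$.** Let $C=\mathbb R^n$, $z(p)=p$, $\delta(p)=\|p-P_\Phi[p]\|$ and
$$G(p)=F(p)+\sigma(p-P_\Phi[p])+\lambda(p-x). \tag{9}$$

**Remark 2.2.** In both cases,
$$\lambda\|p-p'\|^2\le\langle G(p)-G(p'),p-p'\rangle\le4\sigma\|p-p'\|^2, \tag{10}$$
and for every $\eta\in\Phi$,
$$\langle G(p),p-\eta\rangle\ge\langle F(z(p)),z(p)-\eta\rangle+\sigma\delta(p)^2+\lambda\langle p-x,p-\eta\rangle. \tag{11}$$

To see this in Case I, write $G(p)=(F(z),F(z))+(0,H(u))+\sigma(p-x)$, where $H(u)=F(x)-F(x+u)+\sigma u$. The map $H$ belongs to $\mathcal M(\sigma,\omega)$ and vanishes at $0$, which gives (10) and (11). The first term is $2L$-Lipschitz, and so is the sum of the other two. Hence $G$ is $4L$-Lipschitz.

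In Case II, $I-P_\Phi$ is the $1$-Lipschitz gradient of the convex function $\delta^2/2$. Hence (10) holds with $3\sigma$ in place of $4\sigma$, and $G$ satisfies (7). Inequality (11) follows from (5).

**Algorithm 1: Projection method with averaged trial points**

**Input:** $x_0\in\Phi$, $\sigma,\omega>0$ and $\varepsilon$. Set $k=0$.

**Step 1:** Form $G$ with $x=x_k$, and set $v_0=y_0=x_k$.

**Step 2:** In Case I, let $T=\lceil16L/\sigma\rceil$ and $\pi_i=1/T$. For $i=1,\dots,T$ compute
$$p_i=P_C\Big[v_{i-1}-\frac{G(v_{i-1})}{4L}\Big],\qquad v_i=P_C\Big[v_{i-1}-\frac{G(p_i)}{4L}\Big].$$

**Step 3:** In Case II, let $T=\lceil70\sqrt{\sigma/\lambda}\,\rceil$ and $\pi_i=2i/(T(T+1))$. For $i=1,\dots,T$ compute
$$p_i=\frac{(i-1)y_{i-1}+4v_{i-1}}{i+3},\qquad v_i=v_{i-1}-\frac{i\,G(p_i)}{24\sigma},\qquad y_i=p_i-\frac{G(p_i)}{3\sigma}.$$

**Step 4:** Put $\bar p=\sum\pi_ip_i$. Let $\hat x_k$ be the first component of $\bar p$ in Case I, and $P_\Phi[\bar p]$ in Case II. If $\|F(\hat x_k)\|\le\varepsilon$, return $\hat x_k$.

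**Step 5:** Compute
$$x_{k+1}=P_\Phi\Big[x_k-\frac1\lambda\sum_{i=1}^T\pi_iF(z(p_i))\Big].$$

**Step 6:** Increase $k$ by one and go to Step 1.

The averages can be accumulated during the inner loop, so only a fixed number of vectors is stored. With the parameters in (3), the step length in Step 5 is exactly $\tau_1$.

## 3. Convergence Analysis

**Assumption 3.1.**

(A1) $F\in\mathcal M(\sigma,\omega)$.

(A2) Problem (1) has a solution $x^*$ with $\|x_0-x^*\|\le R$.

No strong monotonicity or error bound is assumed. For a fixed outer iteration, write $x=x_k$ and
$$\rho^2=\sum\pi_i\|p_i-x\|^2,\qquad \Delta^2=\sum\pi_i\,\delta(p_i)^2 .$$

The first lemma bounds second differences without using $L$. Estimates of this type for vector fields with bounded strain go back to Reimann [18]. The proof adapts an argument used for enlargements in [15].

**Lemma 3.2.** *Suppose (A1) holds. Then for all $x,a,b\in\mathbb R^n$,*
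$$\|F(x+a+b)-F(x+a)-F(x+b)+F(x)\|\le4\sigma\sqrt{\|a\|^2+\|b\|^2}.$$

*Proof.* Fix $c,h$ and let $e=F(c)-\frac12(F(c+h)+F(c-h))$. For a vector $t$, average the monotonicity inequalities between $c+t$ and the two points $c\pm h$. With (6), this gives
$$0\le\langle F(c+t)-F(c)+e,t\rangle+\tfrac12\langle F(c+h)-F(c-h),h\rangle\le\langle e,t\rangle+\sigma\|t\|^2+\sigma\|h\|^2 .$$
Taking $t=-e/(2\sigma)$ yields $\|e\|\le2\sigma\|h\|$.

Apply this with $c=x+(a+b)/2$ and $h=(a\pm b)/2$, and subtract. The norm in the lemma is then at most $2\sigma(\|a+b\|+\|a-b\|)$. The parallelogram law finishes the proof. ∎

**Lemma 3.3.** *Suppose (A1) holds. Then for every $w\in C$,*
$$\sum\pi_i\langle G(p_i),p_i-w\rangle\le\frac\lambda8\big(\|w-x\|^2+\rho^2\big). \tag{12}$$

*Proof.* **Case I.** Step 2 is the extragradient method, and we use its standard estimate [19]. Applying (5) to the two projections gives
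$$\begin{aligned}\frac{\langle G(p_i),p_i-w\rangle}{2L}\le{}&\|v_{i-1}-w\|^2-\|v_i-w\|^2-\|p_i-v_{i-1}\|^2-\|p_i-v_i\|^2\\&+\frac{\langle G(p_i)-G(v_{i-1}),p_i-v_i\rangle}{2L}.\end{aligned}$$
The last three terms have nonpositive sum because $G$ is $4L$-Lipschitz. Summing over $i$ bounds the left side of (12) by $(2L/T)\|w-x\|^2$, and $2L/T\le\lambda/8$.

**Case II.** Step 3 is a form of Nesterov's method [9], applied to a map that need not be a gradient. By (10), $G$ has a unique zero, which we take as the origin. Define
$$f(p)=\int_0^1\langle G(tp),p\rangle\,dt,\qquad\text{so that}\qquad 0\le f(p)\le\langle G(p),p\rangle .$$
Apply (7) to the triangle with vertices $0,p,y$, and use (10) with $3\sigma$ along $[p,y]$. We obtain
$$-\omega\|p\|\|y-p\|\le f(y)-f(p)-\langle G(p),y-p\rangle\le\tfrac{3\sigma}2\|y-p\|^2+\omega\|p\|\|y-p\|. \tag{13}$$

Put $g_i=G(p_i)$, $a_i=i/(24\sigma)$, $A_i=i(i+1)/(96\sigma)$ and $W=\sum_{i=1}^Ta_i$. Then $\pi_i=a_i/W$ and
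$$A_i-A_{i-1}=\frac{a_i}2,\qquad \frac{a_i^2}2\le\frac{A_i}{12\sigma},\qquad A_{i-1}(p_i-y_{i-1})=a_i(v_{i-1}-p_i).$$
Since $70\sqrt{\sigma/\lambda}\le T$ and $T+1\le72\sqrt{\sigma/\lambda}$, we also have
$$100\le\lambda W\le108,\qquad (T+1)\omega\le12\sigma .$$

The upper bound in (13) gives
$$f(y_i)\le f(p_i)-\frac{\|g_i\|^2}{6\sigma}+\frac{\omega\|p_i\|\|g_i\|}{3\sigma}\le f(p_i)-\frac{\|g_i\|^2}{12\sigma}+\frac{\omega^2\|p_i\|^2}{3\sigma}.$$
The lower bound in (13), with $y=y_{i-1}$, gives
$$A_if(p_i)\le A_{i-1}f(y_{i-1})+a_i\langle g_i,v_{i-1}-p_i\rangle+a_i\omega\|p_i\|\|v_{i-1}-p_i\|+\frac{a_i}2\langle g_i,p_i\rangle .$$

Let $E_i=A_if(y_i)+\frac12\|v_i\|^2$. Expand $\|v_{i-1}-a_ig_i\|^2$ and note that $A_i\omega/(3\sigma)\le a_i$. The last two inequalities then yield
$$E_i-E_{i-1}\le a_i\Big(-\tfrac12\langle g_i,p_i\rangle+2\omega\|p_i\|^2+\omega\|p_i\|\|v_{i-1}\|\Big).$$
Now $\|p_i\|\|v_{i-1}\|\le6\|p_i\|^2+E_{i-1}/12$, and $8\omega\|p_i\|^2=\frac\lambda4\|p_i\|^2\le\frac14\langle g_i,p_i\rangle$. Therefore
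$$E_i+\frac{a_i}4\langle g_i,p_i\rangle\le\Big(1+\frac{a_i\omega}{12}\Big)E_{i-1}.$$
Since $W\omega/12<\ln2$ and $E_0=\frac12\|x\|^2$, induction gives
$$\sum a_i\langle g_i,p_i\rangle\le4\|x\|^2,\qquad\|v_T\|\le\sqrt2\,\|x\|. \tag{14}$$

As $\sum a_ig_i=x-v_T$, it follows that
$$\sum a_i\langle g_i,p_i-w\rangle\le4\|x\|^2+\tfrac52\|x\|\big(\|w-x\|+\|x\|\big)\le8\|x\|^2+2\|w-x\|^2 .$$
By (10) and (14), $\sum\pi_i\|p_i\|^2\le4\|x\|^2/(\lambda W)\le\|x\|^2/25$. Hence $\rho\ge\frac45\|x\|$, that is, $8\|x\|^2\le\frac{25}2\rho^2$. Dividing the last display by $W\ge100/\lambda$ proves (12). ∎

**Lemma 3.4.** *Suppose (A1) holds. Then $\hat x_k\in\Phi$, $\|\hat x_k-x_k\|\le\rho$ and*
$$\|F(\hat x_k)\|^2\le81\,\sigma(\lambda\rho^2+\sigma\Delta^2).$$

*Proof.* The first two claims follow from $\bar p\in C$ and $\|\bar p-x\|\le\rho$.

In Case II let $e=G(\bar p)$. In Case I let $e$ be $G(\bar p)$ with its first component replaced by zero. For $t>0$ the point $w=\bar p-te$ lies in $C$. By (10) and (12),
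$$t\|e\|^2-4\sigma t^2\|e\|^2\le\langle G(w),\bar p-w\rangle\le\sum\pi_i\langle G(p_i),p_i-w\rangle\le\frac\lambda8\big(3\rho^2+2t^2\|e\|^2\big).$$
Taking $t=1/(12\sigma)$ and using $\lambda\le\sigma$ gives $\|e\|\le3\sqrt{\sigma\lambda}\,\rho$.

In Case I write $\bar p=(\hat x_k,\bar u)$. By (8) and Lemma 3.2 with $a=\hat x_k-x$ and $b=\bar u$,
$$\|F(\hat x_k)\|\le\|e\|+2\sigma\|\bar u\|+4\sigma\|\bar p-x\|\le9\sigma\rho .$$

In Case II we have $L\le2\sigma$, and $\delta(\bar p)\le\Delta$ by convexity. Hence (9) gives
$$\|F(\hat x_k)\|\le\|e\|+\lambda\rho+(\sigma+L)\Delta\le4\sqrt{\sigma\lambda}\,\rho+3\sigma\Delta .$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 3.5.** *Suppose Assumption 3.1 holds. For every solution $x^*$ of (1), Algorithm 1 satisfies*
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac{\|F(\hat x_k)\|^2}{324\,\sigma\lambda}. \tag{15}$$
*If the stopping test is omitted, $\{x_k\}$ and $\{\hat x_k\}$ converge to the same solution of (1).*

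*Proof.* Write $x_+=x_{k+1}$ and $z_i=z(p_i)$. From (5) and $\langle F(z_i),z_i-x^*\rangle\ge0$,
$$\frac\lambda2\big(\|x_+-x^*\|^2-\|x-x^*\|^2+\|x_+-x\|^2\big)\le\sum\pi_i\langle F(z_i),z_i-x_+\rangle .$$
Let $\rho_+^2=\sum\pi_i\|p_i-x_+\|^2$. By (11) and (12) with $\eta=w=x_+$, the right side is at most
$$\frac\lambda8\big(\|x_+-x\|^2+\rho^2\big)-\sigma\Delta^2-\frac\lambda2\big(\rho^2+\rho_+^2-\|x_+-x\|^2\big).$$
Cancel $\frac\lambda2\|x_+-x\|^2$ and use $\|x_+-x\|^2\le2\rho^2+2\rho_+^2$. This gives
$$\|x_+-x^*\|^2\le\|x-x^*\|^2-\frac{\lambda\rho^2+\sigma\Delta^2}{4\lambda},$$
and Lemma 3.4 gives (15).

Summing over $k$ shows that $F(\hat x_k)\to0$ and $\hat x_k-x_k\to0$. The bounded sequence $\{x_k\}$ therefore has a cluster point that solves (1). By (15), the whole sequence converges to it. ∎

**Theorem 3.6.** *Suppose Assumption 3.1 holds and $0<\varepsilon\le LR$. Run Algorithm 1 with the parameters*
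$$\sigma'=\max\{\sigma,\varepsilon/R\},\qquad\omega'=\max\{\omega,\varepsilon^2/(\sigma'R^2)\}.$$
*It returns an $\varepsilon$-solution after $O(Q)$ evaluations of $F$ and projections onto $\Phi$. In particular, $O(Q_\gamma)$ evaluations suffice if $F\in\mathcal B(\tau_1,\tau_2)$, (A2) holds and $\varepsilon\le\ell R$. The implied constants are absolute.*

*Proof.* First suppose $(\sigma',\omega')=(\sigma,\omega)$. Then $\sigma\lambda R^2\ge\varepsilon^2$, so by (15) there are at most $325\,\sigma\lambda R^2/\varepsilon^2$ outer iterations.

In Case I each iteration uses $4T+2\le70L/\sigma$ evaluations, and $L\le33\omega$. In Case II each uses $T+1\le72\sqrt{\sigma/\lambda}$ evaluations, and $\lambda=32\omega$. In both cases the total is $O(\sigma\sqrt{\omega L}\,R^2/\varepsilon^2)$. The number of projections has the same order.

In general $F\in\mathcal M(\sigma',\omega')$, so the total is $O(N')$, where $N'=\sigma'\sqrt{\omega'(\sigma'+\omega')}\,R^2/\varepsilon^2$. If $\omega'>\omega$, then $\omega'\le\sigma'\le L$ and $N'\le\sqrt2\,\sigma'R/\varepsilon$. If $\omega'=\omega$ and $\sigma'>\sigma$, then $N'\le\sqrt2\,LR/\varepsilon$. This proves the first claim, and the second follows from (3). ∎

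## 4. Worst-case Problems

This section has two parts. The first shows that Theorem 3.6 is sharp for deterministic methods. The second shows that scheme (2) cannot attain its speed-up.

### 4.1. A lower bound for deterministic methods

A deterministic method knows $\Phi$, $x_0$ and all the constants. It chooses each evaluation point in $\mathbb R^n$, and finally an output in $\Phi$, as an arbitrary function of the values of $F$ seen so far.

**Theorem 4.1.** *Let $0<\varepsilon\le\sigma R/1440$ and $n\ge Q$. Let $\Phi=\mathbb R^{n-1}\times[0,\infty)$ and $x_0=0$. For every deterministic method using at most $10^{-5}Q$ evaluations, there is an $F$ satisfying Assumption 3.1 for which the output is not an $\varepsilon$-solution. This map also satisfies*
$$\|F(x)-F(x')\|^2\le\frac{9L^2}{\sigma}\langle F(x)-F(x'),x-x'\rangle. \tag{16}$$

*Proof.* Put
$$\alpha=\frac\sigma9,\qquad\nu=\sqrt{\frac{\omega}{\alpha+\omega}},\qquad q=1-\nu,\qquad D=\frac\omega\nu=\sqrt{\omega(\alpha+\omega)} .$$

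*Step 1: a Toeplitz operator.* Let $U$ be the forward shift on square-summable sequences, and set
$$\mathcal T=2\alpha(2I-U-U^*)+\frac\omega2(I-qU^*)^{-1}(U^*-U).$$
This operator maps $e_j$ into $\operatorname{span}\{e_1,\dots,e_{j+1}\}$. It is the Toeplitz operator with symbol
$$\varphi(w)=2\alpha|1-w|^2+\chi(w),\qquad\chi(w)=\frac\omega2\,\frac{\bar w-w}{1-q\bar w},\qquad w=e^{i\theta}.$$
We have $|1-qw|\ge\max\{\nu,|\sin\theta|\}$, $|\sin\theta|\le|1-w|$ and $q\le1-\nu^2=\alpha/(\alpha+\omega)$. Hence
$$|\chi|\le\min\{\omega,\ D|1-w|\},\qquad\operatorname{Re}\chi=-\frac{\omega q\sin^2\theta}{|1-qw|^2}\in\big[-\alpha|1-w|^2,\,0\big].$$
Thus $\alpha|1-w|^2\le\operatorname{Re}\varphi\le8\alpha$, $|\operatorname{Im}\varphi|\le\omega$ and $|\varphi|\le(5\alpha+\omega)|1-w|$. By Parseval's identity,
$$0\le\langle\mathcal Tt,t\rangle\le8\alpha\|t\|^2,\qquad\|\tfrac12(\mathcal T-\mathcal T^*)\|\le\omega,\qquad\|\mathcal Tt\|^2\le\frac{(5\alpha+\omega)^2}{\alpha}\langle\mathcal Tt,t\rangle. \tag{17}$$

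*Step 2: a slowly decaying solution.* For an integer $m\ge2$, let $r=1-1/m$ and $g=(1,r,r^2,\dots)$. Since $U^*g=rg$ and $Ug=(g-e_1)/r$, the vector $(\mathcal T+\mu I)g$ is a multiple of $e_1$ for
$$\mu=\frac{2\alpha(1-r)^2}{r}+\frac{\omega(1-r^2)}{2r(1-qr)} .$$
Let $\mu_m=\alpha/m^2+D/(2m)$. We claim that
$$\mu_m\le\mu\le4\mu_m. \tag{18}$$
The upper bound follows from $r\ge\frac12$ and $1-qr\ge\nu$. For the lower bound, $1-qr\le\nu+1/m$ gives $\mu\ge2\alpha/m^2+\omega/(m\nu+1)$, which suffices if $m\nu\ge1$. If $m\nu<1$, then $D=\nu\alpha/(1-\nu^2)\le4\alpha/(3m)$, so $\mu_m\le2\alpha/m^2\le\mu$.

Set $\mu_*=400\varepsilon^2/(\alpha R^2)$. By hypothesis, $\mu_*\le\alpha/64$. Choose the largest $m$ with $\mu_m\ge\mu_*$; then $m\ge2$. Since $\mu_m\le4\mu_{m+1}$, (18) gives
$$\mu_*\le\mu\le16\mu_*\le\alpha/4. \tag{19}$$

The inequality $\mu_{m+1}<\mu_*$ shows that $m+1$ exceeds both $\alpha R/(20\varepsilon)$ and $\alpha DR^2/(800\varepsilon^2)$. Using $\sqrt{\omega L}\le3D$ and $\varepsilon\le\sigma R$, we get
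$$Q\le\frac{\sigma R}\varepsilon+\frac{2\sigma\sqrt{\omega L}\,R^2}{\varepsilon^2}\le43380(m+1)\le10^5m .$$
On the other hand, $\mu_m\ge\mu_*$ gives $m\le\max\{\sqrt{2\alpha/\mu_*},\,D/\mu_*\}\le Q/100$. Hence $n\ge2m+3$.

*Step 3: reduction to finite dimension.* Complete $e_1,\dots,e_m$ to an orthonormal basis of $\operatorname{span}\{e_1,\dots,e_m,g\}$ by the normalized tail of $g$. In this basis, let $B$ be the matrix of the compression of $\mathcal T$, and let $t^*\in\mathbb R^{m+1}$ represent $Rg/\|g\|$. Then $B$ satisfies (17), and $B_{ij}=0$ for $i>j+1$. For some scalar $c$,
$$(B+\mu I)t^*=ce_1,\qquad\|t^*\|=R,\qquad s^*:=t^*_{m+1}=Rr^m\ge R/4 .$$

*Step 4: coupling to the constraint.* On $\mathbb R^2$ define
$$\psi(s,y)=\max\big\{0,\ \ 2\varepsilon(y+4\varepsilon/\alpha),\ \ \mu s^*(s-s^*/4)\big\}.$$
Let $h$ be its Moreau envelope with quadratic term $\frac\alpha2\|\cdot\|^2$. Then $h$ is convex and $\nabla h$ is $\alpha$-Lipschitz. Moreover, $\nabla h(s,y)\in\partial\psi(s',y')$, where $(s',y')=(s,y)-\nabla h(s,y)/\alpha$. By (19),
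$$s-s^*/4\le s'\le s,\qquad y-2\varepsilon/\alpha\le y'\le y .$$

If $s=0$, the third piece of $\psi$ is negative at $(s',y')$. If also $y\ge0$, the second piece is positive there. If $(s,y)=(s^*,0)$, the third piece is at least $\mu s^{*2}/2\ge12.5\,\varepsilon^2/\alpha$, while the second is at most $8\varepsilon^2/\alpha$. Therefore
$$\partial_sh(0,y)=0\ \ (y\in\mathbb R),\qquad\partial_yh(0,y)=2\varepsilon\ \ (y\ge0),\qquad\nabla h(s^*,0)=(\mu s^*,0). \tag{20}$$

On $\mathbb R^{m+1}\times\mathbb R$ define
$$F_0(t,y)=(Bt-ce_1,\,0)+\nabla\Big(\frac\mu2\sum_{i=1}^mt_i^2+h(t_{m+1},y)\Big).$$
By Step 3 and (20), $F_0(t^*,0)=0$. The second term is an $\alpha$-Lipschitz gradient of a convex function, so (17) gives $F_0\in\mathcal M(\sigma,\omega)$.

Such a gradient satisfies an inequality of the form (16) with constant $\alpha$. These constants add when maps are added, by the Cauchy–Schwarz inequality. Since $(5\alpha+\omega)^2/\alpha+\alpha\le L^2/\alpha$, the map $F_0$ satisfies (16).

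*Step 5: the resisting oracle.* Let $V$ have orthonormal columns $b_1,\dots,b_{m+1}\in\mathbb R^{n-1}$. Put $\tilde V=\operatorname{diag}(V,1)$ and $F(x)=\tilde VF_0(\tilde V^Tx)$. For every such $V$, this map satisfies (16) and Assumption 3.1, with $x^*=(Vt^*,0)$.

We may assume that the method makes exactly $m$ evaluations. Denote their points by $(\xi_k,y_k)$ for $k\le m$, and the output by $(\xi_{m+1},y_{m+1})$. When the $k$th point is announced, choose $b_k$ orthogonal to $b_1,\dots,b_{k-1}$ and $\xi_1,\dots,\xi_k$. This is possible because $n\ge2m+3$.

The coordinates of $V^T\xi_k$ with index at least $k$ then vanish. By the zero pattern of $B$ and (20), the value $F(\xi_k,y_k)$ depends only on $b_1,\dots,b_k$. All answers are therefore consistent with the final $F$.

The output satisfies $\langle b_{m+1},\xi_{m+1}\rangle=0$ and $y_{m+1}\ge0$. By (20), the last component of $F$ there equals $2\varepsilon$. ∎

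**Corollary 4.2.** *Let $0<\varepsilon\le10^{-5}R/\tau_1$ and $n\ge Q_\gamma$, and let $\Phi$ and $x_0$ be as in Theorem 4.1. The least number of evaluations with which a deterministic method finds an $\varepsilon$-solution for every $F\in\mathcal B(\tau_1,\tau_2)$ satisfying (A2) is $\Theta(Q_\gamma)$.*

*Proof.* The upper bound is Theorem 3.6. For the lower bound, apply Theorem 4.1 with $\sigma=1/(36\tau_1)$ and $\omega=\ell/36$. Then $L\le\ell/18$, so $9L^2/\sigma\le1/\tau_2$. By (6) and (16), the worst-case map lies in $\mathcal B(\tau_1,\tau_2)$. Finally, $Q_\gamma/36^2\le Q\le Q_\gamma$. ∎

**Remark 4.3.** The proof applies to any closed convex subset of the half-space that contains all its points of norm at most $R$. After a translation, it therefore covers $\Phi=\mathbb R^n_+$ with $x_0=(R,\dots,R,0)$.

### 4.2. The scheme with a single trial point

In [1], the direction $d_k$ is a linear combination of values of $F$, whatever Hager–Zhang parameter is chosen. For $a>0$ and $b\ge0$, consider the following map on $\mathbb R^3$:
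$$F(x)=\big(ax^{(1)}-bx^{(2)},\ bx^{(1)}+ax^{(2)},\ 0\big),\qquad\ell=\sqrt{a^2+b^2}.$$
It belongs to $\mathcal B(1/a,\,a/\ell^2)$, so every $\gamma\ge1$ occurs. It is not strongly monotone, whereas the analysis in [1] assumes strong monotonicity.

**Proposition 4.4.** *Let $\vartheta=5\varepsilon/(\ell R)\le1$, $\Phi=\{x:x^{(1)}\ge\vartheta x^{(3)}\}$ and $x_0=\frac R2(\vartheta,0,1)$. Then (A2) holds. Consider any run of (2) whose directions are linear combinations of values of $F$. For $k\le\ell^2R^2/(400\varepsilon^2)$, neither $x_k$ nor $z_k$ is an $\varepsilon$-solution.*

*Proof.* The origin is a solution and $\|x_0\|\le R$. Let $x'$ be the point inside the brackets in (2). By monotonicity, $x'$ is no farther than $x_k$ from any zero of $F$. In particular, $\|x_k\|\le R$ for all $k$.

The points $x_k$, $z_k$ and $x'$ have the same third coordinate. With $N(x)=(x^{(1)})^2+(x^{(2)})^2$, it follows that $N(x')\le N(x_k)$. Hence the function $\Psi(x)=x^{(3)}-N(x)/(2R)$ satisfies $\Psi(x')\ge\Psi(x_k)$.

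Suppose $x'\notin\Phi$, and let $u$ be its first coordinate. The projection moves $x'$ along $(1,0,-\vartheta)$ to the boundary of $\Phi$. It lowers the third coordinate by at most
$$\vartheta^2R+\vartheta|u|\le\tfrac32\vartheta^2R+\frac{u^2}{2R},$$
and $N(x_{k+1})\le N(x')-u^2+\vartheta^2R^2$. So in all cases $\Psi(x_{k+1})\ge\Psi(x_k)-2\vartheta^2R$.

Since $\Psi(x_0)\ge3R/8$, we have $x_k^{(3)}\ge R/4$ for $k\le1/(16\vartheta^2)$. Every feasible point with this third coordinate has residual at least $\ell\vartheta R/4>\varepsilon$. ∎

## 5. Conclusion

At a fixed Lipschitz constant, a ratio $\gamma$ between the worst-case Barzilai–Borwein step lengths lowers the $\varepsilon^{-2}$ term in the cost of problem (1) by the factor $\sqrt\gamma$. For small $\varepsilon$ and large dimension, no deterministic method gains more, up to an absolute constant. Tuning the Hager–Zhang parameter in (2) cannot produce this gain, while a long step along an average over suitable trial points does. The same outer step gives the optimal deterministic order for nearly symmetric Jacobians.

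We have not optimized the constants or tested the method numerically. Lower bounds for randomized methods, and a version that estimates $\sigma$ and $\omega$ during the run at no extra order of cost, are left open.
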